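\documentclass[prl,aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\ve}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Worst-case Basins of Attraction under Self-control in Sparsely
Coded Diluted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The largest Hamming ball inside the basin of attraction of a stored
pattern is determined for the extremely diluted asymmetric Hebbian network
with self-control. The result holds at a fixed fraction $\kappa<1$ of the
critical loading, for any fixed number $T\ge2$ of updates, and for small
pattern activity $a$, the thermodynamic limit being taken first. In units
of the number of active neurons of the pattern, the radius is
asymptotically $G(\kappa)\ln|\ln a|/(2|\ln a|)$, where $G$ is explicit and
changes form at $\kappa=1/2$. The radius therefore vanishes, although
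random errors are tolerated at a finite rate. For $\kappa\ge1/2$ an
asymptotically smallest destructive perturbation is found by sorting twice.
A suitable fixed threshold, or a slightly larger self-control constant,
keeps the radius bounded away from zero.
\end{abstract}

\maketitle

A Hebbian network whose patterns have a small activity $a$ can store about
$1/(2a|\ln a|)$ of them per connection, provided its threshold is matched
to the cross-talk noise \cite{sparse}. Dominguez and Boll\'e \cite{DB} let
the network do this matching itself. At each time step their
{\it self-control} threshold equals $c=(2|\ln a|)^{1/2}$ standard
deviations of the current noise. They found larger basins of attraction
than with an optimized fixed threshold, and the mechanism has since been
carried over to other neurons and architectures \cite{later}.

These basins are computed from order parameter equations \cite{DGZ}, which
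describe an initial state, or cue, chosen without regard to the couplings.
Less is known about all cues at once. For the Hopfield model at small
loading there are lower bounds on the radius of attraction, with constants
that are not sharp \cite{KP}. Adversarial errors have recently been studied
in dense associative memories \cite{dense}, and small perturbations are
known to change the output of random feedforward networks \cite{ff}.
Rigorous work on sparse memories has mostly treated the stability of the
patterns and the correction of random errors \cite{LV}.

One may then ask how close to a memory its self-controlled basin ends. The
value of $c$ gives a reason to expect trouble. It makes the probability
that a given neuron fires by mistake only slightly smaller than $a$, so a
burst of false activity is a cheap fluctuation. Self-control answers such a
burst by raising the threshold, possibly above the signal.

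In this Letter we prove that a vanishing fraction of well-chosen extra
neurons erases the memory in this way, in two steps. We find the smallest
such fraction, with its constant, in the sparse limit of the model of
\cite{DB}. We know of no earlier matching upper and lower bounds on the
worst-case radius of a Hebbian network at extensive loading. We also show
that a suitable fixed threshold does not have this weakness, so for
worst-case cues the ranking found in \cite{DB} is reversed.

The network has $N$ neurons $\sigma_i\in\{0,1\}$, updated in parallel by
\begin{equation}
 \sigma_{i,t+1}=\Theta\big(h_i(\sigma_t)-\theta(\sigma_t)\big),\qquad
 h_i(\sigma)=\sum_jJ_{ij}(\sigma_j-a).
\end{equation}
The $p=\alpha C$ patterns have independent entries $\xi_i^\mu\in\{0,1\}$ of
mean $a$. We put $\eta_i^\mu=\xi_i^\mu-a$ and $\tilde a=a(1-a)$, and write
$\eta_i\in\mathbb{R}^p$ and $\eta^\mu\in\mathbb{R}^N$ for the rows and
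columns of this array. The couplings and the self-control threshold are
\begin{equation}
 J_{ij}=\frac{C_{ij}}{C\tilde a}\,\eta_i\cdot\eta_j,\qquad
 \theta(\sigma)=c\,[\alpha Q(\sigma)]^{1/2},\qquad
 Q(\sigma)=\frac1N\sum_j(\sigma_j-a)^2 .
 \label{model}
\end{equation}
Here $C_{ii}=0$, and the other $C_{ij}\in\{0,1\}$ are independent with mean
$C/N$. As in \cite{DB}, $C\to\infty$ with $\ln C/\ln N\to0$.

We retrieve $\xi=\xi^1$, which has about $K=aN$ active neurons. Neurons
with $\xi_i=0$ form the {\it background}. The order parameters are the
overlaps and the false activity,
\begin{equation}
 m^\mu=\frac1K\sum_i\xi_i^\mu\sigma_i,\qquad m=m^1,\qquad
 f=\frac1K\sum_i(1-\xi_i)\sigma_i ,
\end{equation}
so that the neural activity is $q=a(m+f)$. Let $L=|\ln a|$, and let $H$ be
the upper tail of the standard Gaussian. We take
\begin{equation}
 \alpha=\frac{\kappa}{2aL},\quad 0<\kappa<1,\qquad
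 f_*=\frac1\kappa-1,\qquad \Lambda=\ln\frac{a}{H(c)} ,
\end{equation}
and allow any $c=c(a)$ such that
\begin{equation}
 \Lambda\to\infty,\qquad \Lambda/L\to0\qquad(a\to0).
 \label{hyp}
\end{equation}
Then $c^2\sim2L$. The choice $c^2=2L$ of \cite{DB} gives
$\Lambda\sim\frac12\ln L$.

The limit $N\to\infty$ is always taken first, with $a$ and the time horizon
$T$ fixed. The symbols $o_N(1)$, $o(N)$ and ``whp'' (with probability
tending to one) refer to this limit. The symbols $o(1)$ and $O(1)$ refer to
the subsequent limit $a\to0$, and are {\it uniform in $T$}. Throughout, $a$
is small enough. For bounded $f$, expanding the binary entropies shows that
the mutual information between $\sigma_i$ and $\xi_i$ is $I=a[mL+O(1)]$.
The information content of \cite{DB} is therefore $\alpha I=\kappa m/2+o(1)$.

The answer to our question is expressed through the increasing function
\begin{equation}
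 \varphi(g)=\frac{4g^2}{(1+g)^2}\quad(g\le1),\qquad
 \varphi(g)=g\quad(g\ge1).
\end{equation}

{\bf Theorem 1.} {\it Assume (\ref{hyp}), fix $g>0$ and $T\ge2$, and put
$\delta=g\Lambda/L$. The following hold whp.

(i) If $\varphi(g)<f_*$, every cue within Hamming distance $\delta K$ of
$\xi$ gives $m_t=1-o(1)$, $f_t\le\varphi(g)+o(1)$ and
$\alpha I_t=\kappa/2+o(1)$ for all $t\le T$.

(ii) If $\varphi(g)>f_*$, there is a set $S$ of $\lfloor\delta K\rfloor$
background neurons such that the cue $\xi+1_S$ gives $m_t=o(1)$ and
$\alpha I_t=o(1)$ for $2\le t\le T$.

(iii) If $f_*<\bar f<4g^2/(1+g)^2$ for some fixed $\bar f$, such a set is
obtained as follows. Let $A$ consist of the $\lfloor\bar fK\rfloor$
background neurons $i$ with the largest $\sum_jJ_{ij}\xi_j$. Let $S$
consist of the $\lfloor\delta K\rfloor$ background neurons $j$ with the
largest $\sum_{i\in A}J_{ij}$.}

Thus the largest radius $R$ within which every cue has $m_T\ge1/2$
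satisfies whp
\begin{equation}
 \frac RK=[G(\kappa)+o(1)]\,\frac\Lambda L,\qquad
 G(\kappa)=\begin{cases}
 (1-\kappa)/\kappa,&\kappa\le1/2,\\[4pt]
 \dfrac{\sqrt{1-\kappa}}{2\sqrt\kappa-\sqrt{1-\kappa}},&\kappa\ge1/2.
 \end{cases}
 \label{radius}
\end{equation}
The recipe (iii) attains this radius for $\kappa\ge1/2$, and attains its
order of magnitude for $\kappa>1/5$.

To prove this we need a signal-to-noise analysis that holds for all states
simultaneously. The standard concentration inequalities used below can be
found in \cite{BLM}. Put $X_{ij}=\eta_i\cdot\eta_j/(\tilde a\sqrt p)$ for
$i\ne j$, $X_{ii}=0$, and $\Delta_{ij}=X_{ij}^2-1$. The patterns have three
properties whp.

(P1) By Hoeffding's inequality, all the sums $\sum_j\eta_j^\mu$ and
$\eta^\mu\cdot\eta^\nu-N\tilde a\delta_{\mu\nu}$ are at most $N^{2/3}$ in
absolute value. Since $p=N^{o_N(1)}$, the numbers
$M^\mu(v)=\eta^\mu\cdot v/(N\tilde a)$ then obey
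\begin{equation}
 \sum_\mu M^\mu(v)^2\le[1+o_N(1)]\,\frac{|v|^2}{N\tilde a}
 \qquad\text{for all }v\in\mathbb{R}^N .
 \label{bessel}
\end{equation}

(P2) We have $\sum_{ij}|X_{ij}|^3\le C^{1/4}N^2$, and the operator norm of
$\Delta$ is $o(N)$. The first claim is Markov's inequality. For the second,
$(X_{12},X_{23},X_{34},X_{41})$ is a normalized sum of $p$ independent
bounded vectors with identity covariance, so its moments tend to those of
four independent standard Gaussians. The mean of
$\Delta_{12}\Delta_{23}\Delta_{34}\Delta_{41}$ thus tends to zero, and the
mean of ${\rm tr}\,\Delta^4$ is $o_N(1)N^4$.

(P3) Uniformly over half-spaces of $\mathbb{R}^p$, the fraction of the
$\eta_i$ in a half-space is within $o_N(1)$ of its probability for an
independent copy $\eta$. This is the uniform law of large numbers for a
class of Vapnik--Chervonenkis dimension $p+1$ \cite{VC}. We may also
prescribe one or two coordinates, since on the discrete cube this gives
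another half-space.

From now on the patterns are fixed, and the $J_{ij}$ are independent. Write
$J=\bar J+\tilde J$, with $\bar J$ the mean. For $v\in[-1,1]^N$,
\begin{equation}
 (\bar Jv)_i=\eta_i\cdot M(v)+o_N(1),\qquad
 \langle\tilde J_{ij}^2\rangle=\Big(1-\frac CN\Big)\frac\alpha N(1+\Delta_{ij}),
 \qquad \sum_{ij}\langle|\tilde J_{ij}|^3\rangle=o(N),
 \label{mom}
\end{equation}
and $\|\bar J\|\le1+o_N(1)$ by (\ref{bessel}).

{\bf Lemma 1.} {\it Take a fixed number of vectors $v^s\in[-1,1]^N$ with
$|v^s|^2\ge a^2N/2$. Let $(\omega_s)$ be centered Gaussian with covariances
$\alpha\,v^s\cdot v^{s'}/N$. For all but $o(N)$ neurons $i$, the vectors
$((Jv^s)_i)_s$ and $(\eta_i\cdot M(v^s)+\omega_s)_s$ lie in any product of
intervals with the same probability, up to $o_N(1)$. The error terms are
uniform in the $v^s$.}

{\it Proof.} Apply $\Delta$ to the entrywise product of $v^s$ and $v^{s'}$.
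By (P2), all but $o(N)$ entries of the result are $o(N)$. So (\ref{mom})
gives the stated covariances and Lyapunov's condition outside $o(N)$ rows,
and the central limit theorem applies. Every subsequential Gaussian limit
has nondegenerate marginals and hence a continuous distribution function.
This makes the convergence uniform. $\Box$

Later states depend on the couplings, so Lemma 1 does not apply to them
directly. We handle this by summing over whole histories, in the spirit of
the large deviation theory of asymmetric networks \cite{LD}. We also let
the set of cues depend on the fields in the state $\xi$. Divide the line
into finitely many intervals, independently of $N$, and let $Y_i$ label the
interval containing $h_i(\xi)$.

{\bf Lemma 2.} {\it To each possible value $\mathsf y$ of $Y=(Y_i)$ assign
a set $\cS(\mathsf y)$ of at most $e^{\cE}$ states. Fix a set $B$ of
neurons, $\lambda>0$ and $b\in\{0,1\}$. Let $P_i(\sigma)$ be the
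probability that
$\Theta(\eta_i\cdot M(\sigma-a)+\omega-\theta(\sigma))=b$, where $\omega$
is centered Gaussian with variance $\alpha Q(\sigma)$. Except with
probability exponentially small in $N$, every trajectory starting in
$\cS(Y)$ satisfies}
\begin{equation}
 \lambda\,\#\{i\in B:\sigma_{i,t+1}=b\}
 \le\cE+e^\lambda\sum_{i\in B}P_i(\sigma_t)+K,\qquad t<T.
 \label{path}
\end{equation}

{\it Proof.} Fix $t$. The {\it type} of a prescribed history
$(\mathsf y,\sigma_0,\dots,\sigma_T)$ is the list of integers
$\xi^\mu\cdot\sigma_s$ and $\sigma_s\cdot\sigma_{s'}$. It determines the
thresholds and the Gaussian vectors of Lemma 1 for
$\xi-a,\sigma_0-a,\dots,\sigma_{T-1}-a$. Applying the labelling and the
thresholds to these vectors defines a law $\pi_i$ for
$z_i=(\mathsf y_i,\sigma_{i,1},\dots,\sigma_{i,T})$, with
$\pi_i(\sigma_{i,t+1}=b)=P_i(\sigma_t)$. Let $D$ be the exceptional set in
Lemma 1 and $\ve_N$ the error bound. There are $e^{o(N)}$ choices of the
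type and $D$. Fix one.

A prescribed history occurs exactly when each row $i$ of $J$ produces
$z_i$, and the rows are independent. Its probability is therefore at most
\[
 \prod_{i\notin D}[\pi_i(z_i)+\ve_N]\le e^{o(N)}\prod_i\tilde\pi_i(z_i).
\]
Here $\tilde\pi_i$ is $\pi_i+\ve_N$ normalized for $i\notin D$, and is
uniform for $i\in D$. The total variation distances between $\tilde\pi_i$
and $\pi_i$ add up to $o(N)$.

Put $U(\mathsf y)=\sum_{i\in B}\tilde\pi_i(\sigma_{i,t+1}=b\,|\,\mathsf y_i)$.
The actual $Y_i$ are independent, and Lemma 1 gives
$\langle U(Y)\rangle=\sum_BP_i(\sigma_t)+o(N)$. By Hoeffding's inequality,
outside an exponentially unlikely event,
$U(Y)\le\sum_BP_i(\sigma_t)+e^{-\lambda}K/2$ for every type and $D$.
Condition the law $\prod_i\tilde\pi_i$ on a $\mathsf y$ obeying this bound.
The exponential of the left side of (\ref{path}) then has mean at most
$\exp[e^\lambda U(\mathsf y)]$, so (\ref{path}) fails with conditional
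probability at most $e^{-\cE-K/2}$. Summing over
$\sigma_0\in\cS(\mathsf y)$, averaging over $\mathsf y$, and summing over
types and $D$ gives $e^{-K/2+o(N)}$. $\Box$

We now pass to sparse coding, using two elementary bounds. For real $x_\mu$
and $\zeta$, the inequality
$\langle e^{x\eta^\mu}\rangle\le\exp[a(e^x-1-x)]$ gives
\begin{equation}
 \big\langle e^{\zeta\sum_\mu\eta^\mu x_\mu}\big\rangle
 \le\exp\Big[\tfrac12a\zeta^2e^{|\zeta|\max|x_\mu|}\sum_\mu x_\mu^2\Big].
 \label{mgf}
\end{equation}
Since $\ln H$ is concave, for all real $x$,
\begin{equation}
 H(c-x)\le a\,e^{-\Lambda}e^{\ell x},\qquad
 \ell=-H'(c)/H(c)\in[c,c+1/c].
 \label{tail}
\end{equation}
Call a state {\it clean} if $m^\mu\le\kappa/20$ for all $\mu\ge2$.

{\bf Lemma 3.} {\it Fix $s>0$ and $0<\ve<1$. Let each $\cS(\mathsf y)$
consist of at most $e^{sK\Lambda}$ clean states. Then whp every trajectory
starting in $\cS(Y)$ stays clean up to time $T$, and for $t<T$ it satisfies
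$f_{t+1}\le s+o(1)$ and}
\begin{equation}
 m_{t+1}=\begin{cases}
 1-o(1)&\text{if }m_t^2>(1+\ve)\kappa(m_t+f_t),\\
 o(1)&\text{if }m_t^2\le(1-\ve)\kappa(m_t+f_t).
 \end{cases}
 \label{map}
\end{equation}

{\it Proof.} For a clean state put $x_\mu=M^\mu(\sigma-a)/\theta(\sigma)$.
We have $M^\mu=(m^\mu-q)/(1-a)+o_N(1)$ and
$\theta^2=[1+o(1)]\kappa(m+f+a)$. Together with (\ref{bessel}) this gives
\[
 x_\mu=\frac{[1+o(1)]\,m^\mu}{\sqrt{\kappa(m+f+a)}}+o(1),\qquad
 \sum_\mu x_\mu^2\le\frac2\kappa .
\]
As $m^\mu\le m+f$, we get $|x_\mu|\le1/4$ for $\mu\ge2$. By (P3), the sums
in (\ref{path}) can be computed up to $o(N)$ from a single neuron with
random $\eta$, which fires when $Z/c+\sum_\mu\eta^\mu x_\mu\ge1$. Here $Z$
is an independent standard Gaussian. Let $w$ be the sum of $\eta^\mu x_\mu$
over any set of indices $\mu\ge2$, plus the constant $-ax_1$ for a
background neuron. By (\ref{mgf}), $\langle e^{\zeta w}\rangle\le1+o(1)$
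for $|\zeta|\le3L$.

By (\ref{tail}), a background neuron fires with probability
$\langle H(c-cw)\rangle\le2ae^{-\Lambda}$. Lemma 2 with $B$ the background
and $\lambda=\Lambda$ gives $f_{t+1}\le s+4/\Lambda$.

If the background neuron belongs to pattern $\mu\ge2$, the bound acquires a
factor $e^{\ell c/4}=a^{-1/2+o(1)}$, and is at most $a^{1/3}$. Lemma 2 for
these neurons, with $\lambda=L/3$, gives $m^\mu_{t+1}=o(1)$ for all
$\mu\ge2$. So the next state is clean.

In the two cases of (\ref{map}), $(1-a)x_1-1$ is at least $\ve/3$ or at
most $-\ve/3$, respectively. A neuron with $\xi_i=1$ acts against this sign
only if $|Z/c+w|\ge\ve/3$. By Chernoff's bound with $\zeta=\pm\ve c^2/3$,
this has probability at most $a^{\ve^2/10}$. Lemma 2 with
$\lambda=\ve^2L/10$ gives (\ref{map}). $\Box$

For a single cue chosen independently of the $C_{ij}$ we may take $s$
arbitrarily small. Then (\ref{map}) gives the sparse limit of the basin
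studied in \cite{DB}, namely $m_0^2>\kappa(m_0+f_0)$. In particular, $f_0K$
randomly added neurons are harmless for every fixed $f_0<f_*$. Deletions
alone are harmless even in the worst case, as long as $m_0\ge\kappa+\ve$,
because the pattern has only $e^{O(1)K}$ subsets.

{\it Proof of Theorem 1(i).} The ball of radius $\delta K$ around $\xi$
consists of clean states, and their number is at most
\begin{equation}
 (eN/\delta K)^{\delta K}=e^{[g+o(1)]K\Lambda}.
 \label{ball}
\end{equation}
If $g\ge1$, apply Lemma 3 with any $s\in(g,f_*)$. Since $\kappa(1+s)<1$,
the first case of (\ref{map}) holds at every step by induction, and we are
done.

For $g<1$ this count is wasteful. We show that the first update creates a
false activity of at most $\varphi(g)+o(1)$, and that it reduces the
exponent in (\ref{ball}) from $g$ to at most $g^2$. Define the {\it depth}
$y_i$ of a background neuron by
\[
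 \frac{h_i(\xi)+a}{[\alpha Q(\xi)]^{1/2}}=c-y_i\frac\Lambda c .
\]
By (P1), $\eta_i\cdot M(\xi-a)=-a+o_N(1)$. So Lemma 1 replaces the left
side by a standard Gaussian $Z_0$. By (\ref{tail}) and the independence of
the rows, for each $0\le y\le c^2/\Lambda$, whp
\begin{equation}
 \#\{i:y_i\le y\}\le3Ke^{(y-1)\Lambda}.
 \label{depth}
\end{equation}

Fix a cue $\sigma_0$ in the ball, and define $Z$ and $w$ for it as in the
proof of Lemma 3. The correlation $r$ of $Z_0$ and $Z$ is the cosine of the
angle between $\xi-a$ and $\sigma_0-a$. Hence $r>0$ and
$1-r^2\le|\sigma_0-\xi|^2/|\xi-a|^2\le[1+o(1)]\delta$. It follows that
$c^2(1-r^2)/2$ and $c^2(1-r)$ are both at most $[g+o(1)]\Lambda$. Write
$Z_0=rZ+(1-r^2)^{1/2}Z'$, with $Z'$ independent of $Z$. A neuron of depth
greater than $y$ can fire only if
\[
 Z\ge c-cw,\qquad (1-r^2)^{1/2}Z'\le c(1-r)+rcw-y\Lambda/c .
\]
Given $w$, we bound the first event by (\ref{tail}), and the second by
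Chernoff's bound with parameter $\beta c$, for fixed $\beta\ge0$. In the
ball $\max_{\mu\ge2}|x_\mu|=o(1)$, so (\ref{mgf}) gives
$\langle e^{(\ell c+\beta rc^2)w}\rangle\le1+o(1)$. Therefore, uniformly in
$y$ and $\sigma_0$,
\begin{equation}
 \Pr(\text{fires, depth}>y)\le
 a\exp\{-\Lambda[1+\beta y-\beta(\beta+1)g-o(1)]\}.
 \label{joint}
\end{equation}

Let $F$ be the set of background neurons active at time 1, and let
$\lambda(y)\ge0$ be a step function with finitely many steps. For a fixed
cue the rows are independent. Chernoff's bound, Lemma 1, (P3) and a union
bound using (\ref{ball}) show that whp, for all cues in the ball,
\begin{equation}
 \sum_{i\in F}\lambda(y_i)\le[g+o(1)]K\Lambda
 +N\big\langle(e^{\lambda({\rm depth})}-1)\,1_{\rm fires}\big\rangle .
 \label{weighted}
\end{equation}
We use this twice, with a small fixed $\ve>0$.

First take $\beta=(1-g)/(2g)$ and $y=1-\ve$. The bracket in (\ref{joint})
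is $(1+g)^2/(4g)-\beta\ve-o(1)$. Let
$\lambda=\Lambda[(1+g)^2/(4g)-(\beta+1)\ve]$ at depths greater than
$1-\ve$, and $\lambda=0$ otherwise. The last term of (\ref{weighted}) is
then $o(1)K$. By (\ref{depth}), only $o(1)K$ neurons have smaller depth.
Hence
\begin{equation}
 f_1\le\varphi(g)+O(\ve).
 \label{f1}
\end{equation}

Next take $\beta=1/g$, for which the bracket is $(y-1)/g-o(1)$. Let $Y_i$
be the least integer $k\ge0$ with $y_i\le1+k\ve$, capped at
$\lceil L/(\ve\Lambda)\rceil$. By (\ref{depth}) and $N=Ke^L$, whp at most
$3Ke^{k\ve\Lambda}$ background neurons have $Y_i=k$, for each $k$. Choose
$\lambda=(1-\ve)\ve(Y_i-1)_+\Lambda/g$. The last term of (\ref{weighted})
is at most $K\sum_{k\ge2}e^{-\Lambda[(k-1)\ve^2/g-o(1)]}=o(1)K$. Since
$|F|\le K$ by (\ref{f1}), we obtain
\begin{equation}
 \ve\sum_{i\in F}Y_i\le(g^2+4\ve)K .
 \label{family}
\end{equation}
Let $\cS(Y)$ consist of the clean states whose set $F$ of active background
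neurons obeys (\ref{family}). We take it empty if the bounds on the numbers
of neurons with $Y_i=k$ fail. Its size is at most
\[
 2^{\sum_i\xi_i}\,e^{(1+\ve)(g^2+4\ve)K\Lambda}
 \prod_{i:\,\xi_i=0}\big(1+e^{-(1+\ve)\ve Y_i\Lambda}\big)
 \le e^{[g^2+O(\ve)]K\Lambda},
\]
because the product is at most $\exp(3K\sum_{k\ge0}e^{-k\ve^2\Lambda})$.

Lemma 3, applied to the ball, shows that $\sigma_1$ is clean and that
$m_1=1-o(1)$. So $\sigma_1\in\cS(Y)$, and we may apply Lemma 3 again from
time 1 with $s=g^2+O(\ve)$. Now $g^2\le\varphi(g)<f_*$. Together with
(\ref{f1}), this keeps the trajectory in the first case of (\ref{map}),
with $f_t\le\varphi(g)+O(\ve)$. As $\ve$ is arbitrary, (i) follows. $\Box$

We turn to the construction of destructive cues. They come from blocks of
unusually large couplings, which we find by comparison with a matrix $W$ of
independent standard Gaussians. The comparison is a familiar one
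\cite{univ}.

{\bf Lemma 4.} {\it Let $\mathcal F$ be a nonempty family of pairs
$u,v\in[-1,1]^N$, with $N^{-1}\ln|\mathcal F|$ bounded. Then whp}
\begin{equation}
 \max_{\mathcal F}u\cdot\tilde Jv
 =\sqrt{\frac\alpha N}\,\big\langle\max_{\mathcal F}u\cdot Wv\big\rangle+o(N)
 \le\sqrt{\frac{2\alpha\ln|\mathcal F|}N}\,\max_{\mathcal F}|u||v|+o(N).
 \label{bilinear}
\end{equation}

{\it Proof.} By the Efron--Stein inequality the left side has variance at
most $\sum_{ij}\langle\tilde J_{ij}^2\rangle$, which is of order $N$. So it
suffices to compare means. Replace the maximum by
$\beta^{-1}\ln\sum_{\mathcal F}e^{\beta u\cdot\tilde Jv}$, at a cost of at
most $\beta^{-1}\ln|\mathcal F|$. The third derivative of this function in
any entry is bounded by a constant times $\beta^2$. By (\ref{mom}),
replacing the entries one at a time by Gaussians of equal variance changes
its mean by $o(N)$. The covariances of the resulting process on
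$\mathcal F$ differ from those of $(\alpha/N)^{1/2}u\cdot Wv$ by at most
$\alpha(\|\Delta\|+C)=o(N)$. Gaussian interpolation between the two thus
costs another $o(N)$. Now let $\beta\to\infty$ after $N$. The inequality is
the usual bound on a Gaussian maximum. $\Box$

{\it Proof of Theorem 1(ii) and (iii).} For (ii) choose
$\bar f\in(f_*,\varphi(g))$ and $y=\max(1,g)$. For (iii) take the given
$\bar f$ and $y=1$. In either case
\begin{equation}
 \Gamma\equiv2\,[g(g/\bar f+y-1)]^{1/2}>y+g .
 \label{gain}
\end{equation}
Put $k=\lfloor\bar fK\rfloor$, $l=\lfloor\delta K\rfloor$ and
$n=\lfloor\bar fKe^{(y-1)\Lambda}\rfloor$, and let $N_0$ be the size of the
background. For a background set $S$ of size $l$ we split the field as
\begin{equation}
 h(\xi+1_S)=(1-a)J\xi-aJ(1-\xi)+\bar J1_S+\tilde J1_S .
 \label{split}
\end{equation}
We measure the four terms in units of $(\alpha a)^{1/2}$. Since
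$Q(\xi+1_S)\le a(1+\delta)$, the threshold in these units is at most
$c+c\delta/2=c+[g+o(1)]\Lambda/c$.

Let $P$ be the pool of the $n$ background neurons with the largest first
term. In the sense of Lemma 1, this term is Gaussian with mean $O(1)ac$ and
standard deviation $1-a$. For fixed $x$ we have
$H(c-x\Lambda/c)=ae^{[x-1+o(1)]\Lambda}$. Hence whp the first term is at
least $c-[y+o(1)]\Lambda/c$ throughout $P$. Moreover, $P$ differs in $o(N)$
places from the set $P'$ of background neurons whose first term exceeds a
deterministic cutoff. Neurons belong to $P'$ independently. For all but
$o(N)$ of them the probability is $\pi+o_N(1)$, where
$\pi=\lim n/N_0=a^{1-o(1)}$.

In the same sense, the second term of (\ref{split}) is Gaussian on the
background with mean $O(1)a^2c$ and variance at most $a$. So whp it exceeds
$-1/c$ for all but $o(1)K$ background neurons.

For each $S$, the bound on $\|\bar J\|$ shows that the third term is below
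$-1/c$ for at most $2lc^2/(\alpha a)\le KL^2$ neurons. Apply Chernoff's
bound with parameter $L/2$ and sum over $S$ using (\ref{ball}). Whp, for
every $S$, the number of these neurons that lie in $P$ is at most
\[
 \frac2L\big[(g+1)K\Lambda+e^{L/2}\pi KL^2\big]+o(N)=o(1)K .
\]

It remains to make the fourth term large. The pool depends only on the
columns of $J$ with $\xi_j=1$, so we may condition on it. Consider all
blocks $A\times S$ with $A\subset P$ and $|A|=k$. The logarithm of their
number is
\[
 \cE=\ln\Big[\binom nk\binom{N_0}l\Big]=[\bar f(y-1)+g+o(1)]K\Lambda .
\]
We claim that whp
\begin{equation}
 \max_{A,S}1_A\cdot\tilde J1_S\ge[1-o(1)]V_*,\qquad
 V_*\equiv\Big(\frac{2\alpha kl\cE}N\Big)^{1/2}
 =k(\alpha a)^{1/2}[\Gamma+o(1)]\frac\Lambda c .
 \label{block}
\end{equation}
This is a version of the largest submatrix problem \cite{sub}. We prove the
case we need by a second moment estimate combined with concentration, a
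device due to Frieze \cite{Frieze}.

For any set $D$ of entries let $V(D)=(kl)^{-1/2}\sum_DW_{ij}$, and put
$z=(2\cE)^{1/2}$. Call a block {\it good} if
$z\le V(A\times S)\le(1+\ve)z$ and if every sub-block $D$, of relative area
$\rho$, has $V(D)-\rho V(A\times S)\le\ve z$. These $2^{k+l}$ differences
have variance at most one and are independent of $V(A\times S)$. Since
$k+l=o(1)\cE$, they all obey the bound with probability at least $1/2$. The
number $\mathcal N$ of good blocks therefore has
$\langle\mathcal N\rangle\ge e^{-o(N)}$.

Suppose two good blocks share a fraction $\rho$ of their area. The unshared
part of the second then has $V\ge(1-\rho-2\ve)z$. This event is independent
of the first block and has probability at most $e^{-(1-\rho-4\ve)\cE}$. The
proportion of blocks sharing $\rho_1k$ rows and $\rho_2l$ columns with a
given block is at most
\[
 2^{k+l}(k/n)^{\rho_1k}(l/N_0)^{\rho_2l}\le e^{2(k+l)-\rho\cE},
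 \qquad\rho=\rho_1\rho_2 .
\]
Consequently
$\langle\mathcal N^2\rangle\le\langle\mathcal N\rangle e^{[4\ve+o(1)]\cE}$,
and $\Pr(\max V\ge z)\ge e^{-5\ve\cE}$. The maximum over blocks is a
1-Lipschitz function of $W$. Gaussian concentration thus forces
$\langle\max V\rangle\ge z-(10\ve\cE)^{1/2}$, and Lemma 4 gives
(\ref{block}).

For (ii) we take a maximizing block. For (iii) we have $A=P$, and the
prescribed $S$ maximizes $1_A\cdot J1_S$. It also maximizes
$1_A\cdot\tilde J1_S$ up to $o(N)$. Indeed, by the description of $P'$, the
vector $1_A$ is the sum of $\pi(1-\xi)$, a vector of squared norm $o(N)$,
and a vector with independent centered bounded entries. Using (P1),
(\ref{bessel}) and a variance bound for these three parts, we get
$\sum_{\mu\ge2}M^\mu(1_A)^2=o_N(1)$ whp. Up to $o(N)$, only $\mu=1$ then
contributes to $1_A\cdot\bar J1_S$, and this contribution does not depend
on $S$.

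A block of value at least $[1-o(1)]V_*$ must spread it almost evenly over
its rows. Suppose that $\lceil\ve k\rceil$ rows of $A$ have
$(\tilde J1_S)_i<(1-\ve)V_*/k$. Let $u$ equal $1-\ve$ on these rows, $1$ on
the rest of $A$, and $0$ elsewhere. Then
\[
 u\cdot\tilde J1_S\ge[1-\ve^2+\ve^3-o(1)]V_* .
\]
But there are at most $2^ke^{\cE}$ such pairs $(u,1_S)$, and
$|u|^2\le k(1-2\ve^2+\ve^3)$. So (\ref{bilinear}) bounds the same quantity
by $[1-\ve^2+\ve^3/2+o(1)]V_*$, a contradiction.

We now add the four terms of (\ref{split}). All but $[\ve+o(1)]k$ neurons
of $A$ have a field of at least $c+[(1-\ve)\Gamma-y-o(1)]\Lambda/c$. For
small $\ve$ this exceeds the threshold, by (\ref{gain}). Thus
$f_1\ge(1-2\ve)\bar f>f_*$, and
$m_1^2/(m_1+f_1)\le[1+o(1)]/(1+f_1)$ stays below $\kappa$ by a fixed
margin. Lemma 3, applied to the ball, gives $m_2=o(1)$. From then on the
second case of (\ref{map}) holds at every step. The same lemma keeps $f_t$
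bounded, so $\alpha I_t=o(1)$. $\Box$

The two branches of (\ref{radius}) can be read as follows. For $g>1$ the
perturbation recruits neurons at depth $g$, which are plentiful by
(\ref{depth}). For $g<1$ there are too few neurons at that depth, and the
targets are confined to those closest to firing. This resembles the
freezing of the first level of a generalized random energy model
\cite{GREM}, and it explains why sorting becomes optimal.

Finally, we compare with thresholds that keep a finite margin. The argument
is of the contraction type used in \cite{KP}.

{\bf Theorem 2.} {\it Let the threshold be either a constant
$\theta\in(\sqrt\kappa,1)$, or that of (\ref{model}) with $c^2=2\tau L$ and
fixed $1<\tau<1/\kappa$. There is $d_0>0$, independent of $a$, with the
following property. For each $d\in(0,d_0]$ and all sufficiently small $a$,
whp one update maps the ball of radius $dK$ around $\xi$ into the ball of
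radius $dK/2$.}

Using this finitely many times, every cue within distance $d_0K$ comes
within $\ve K$ of the pattern and stays there forever, for any fixed
$\ve>0$ and small enough $a$.

{\it Proof.} In the second case $\theta^2=\tau\kappa(m+f)+o(1)$ near $\xi$.
So in both cases we can choose $\gamma>0$ and $d_0\le\gamma^2/8$ such that
$\sqrt\kappa+3\gamma\le\theta(\sigma)\le1-3\gamma$ within distance $d_0K$.
With $v=\sigma-\xi$ we have $h(\sigma)=h(\xi)+\bar Jv+\tilde Jv$.

The Gaussian approximation to $h_i(\xi)$ has mean $\xi_i-a$ and variance at
most $\kappa/(2L)$. Hence, apart from $o(1)K$ neurons,
$h_i(\xi)\le\sqrt\kappa+\gamma$ on the background and
$h_i(\xi)\ge1-\gamma$ on the pattern. Next, $|M^\mu(v)|\le d$ and
$\sum_\mu M^\mu(v)^2\le2d$. So (\ref{mgf}) with $\zeta=\pm4L/\gamma$ gives
$\Pr(|\eta\cdot M(v)|>\gamma/2)\le3a^2$. By (P3), $|(\bar Jv)_i|\le\gamma$
apart from $o(1)K$ neurons, uniformly in $v$.

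If the update leaves more than $dK/2$ errors, at least $dK/3$ neurons must
therefore have $|(\tilde Jv)_i|\ge\gamma$. Some $u\in\{0,\pm1\}^N$ with
$\lceil dK/3\rceil$ nonzero entries then has
$u\cdot\tilde Jv\ge\gamma dK/3$. The number of pairs $(u,v)$ is at most
$e^{[4d/3+o(1)]KL}$, so (\ref{bilinear}) gives
$\gamma\le2\sqrt{\kappa d}+o(1)$. This contradicts $d\le\gamma^2/8$. $\Box$

We remark that Theorem 1 concerns times that stay fixed as $N\to\infty$, as
do the equations of \cite{DB}, and that the radius (\ref{radius}) decreases
only logarithmically with $a$. The proofs use the independence of the rows
of $J$ given the patterns, so they do not cover symmetric or fully
connected networks. For $\kappa<1/2$ we do not know whether the radius can
be attained by an efficient algorithm.

In conclusion, the self-control constant $c^2=2|\ln a|$ is marginal for the
sparsely coded diluted network. It gives a wide basin for random cues, while
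the relative worst-case radius vanishes as $G(\kappa)\ln L/(2L)$.
Multiplying $c^2$ by any fixed factor between $1$ and $1/\kappa$ restores a
finite radius and keeps the dynamics autonomous.

\end{document}
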